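# EFFICIENT ESTIMATION OF THE SMOOTHNESS PARAMETER OF A LOG-GAUSSIAN DENSITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Besov smoothness $s^*(f)$ can be recovered from $n$ observations for a standard class of everywhere rough densities. Here $f=e^W/\int e^W$, where $W$ is an unobserved Gaussian Matérn field on the torus $\mathbb T^d$ with unknown amplitude and unknown regularity $s$, so that $s^*(f)=s$ almost surely. For every $s>0$ and $d\ge1$ we prove that the model is locally asymptotically mixed normal. This gives a local minimax bound with rate $n^{-d/(4s+2d)}$ and an explicit constant. For parameters interior to a known compact rectangle, we construct an estimator attaining the bound, together with asymptotically exact confidence intervals. These probabilities refer to the density and the sample jointly. For almost every fixed $f$, an explicit estimator attains the same rate up to a logarithm.

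2020 *Mathematics Subject Classification*: 62G07, 62G20, 62F12, 60G15.

*Key words and phrases*: smoothness parameter, Besov spaces, logistic Gaussian process, local asymptotic mixed normality.

## 1. Introduction

**Definition 1.1.** Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. For $L\in\{1,2,4,\dots\}$, let $Q_L$ be the orthogonal projection of $L^2(\mathbb T^d)$ onto the frequencies in $B_L=\{k\in\mathbb Z^d:L<|k|\le2L\}$. The *smoothness parameter* of $f\in L^2(\mathbb T^d)$ is
$$s^*(f)=\sup\{r>0:f\in B^r_{2,\infty}\}=\sup\{r>0:\sup_L L^r\|Q_Lf\|_2<\infty\},$$
with $\sup\emptyset=0$.

Estimation of this parameter from a sample was studied on the line in [DKW], [MJ], [CD] and [CDW]. In [MJ] it is read off from the distance between two spline wavelet density estimators with bandwidths $h$ and $h/2$. Within the range of the wavelet, estimators of this kind converge along a subsequence depending on $f$. For suitable wavelets they are consistent on piecewise smooth densities. The error bound in [CDW] is of order $1/\log n$. The same order occurs under the self-similarity conditions used for adaptive confidence bands [GN], [B]. These results provide neither an efficiency bound nor a confidence interval of polynomial length for a continuously varying smoothness.

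We obtain both for the logistic Gaussian densities of Bayesian density estimation [Le], [VZ]. Put $\langle k\rangle=(1+|k|^2)^{1/2}$. For $\theta=(a,s)\in\mathbb R\times(0,\infty)$ define
$$\alpha=2s+d,\qquad \lambda_\theta(k)=e^a\langle k\rangle^{-\alpha}\quad(k\ne0),\qquad\lambda_\theta(0)=0.$$
Let $e_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$, let the $\xi_k$ be independent standard normal variables, and set
$$W=\sum_k\lambda_\theta(k)^{1/2}\xi_ke_k,\qquad \nu=\int e^W,\qquad f=e^W/\nu. \tag{1.1}$$
The series converges uniformly a.s. The field $W$ is stationary, with covariance $c_\theta(u)=\sum_k\lambda_\theta(k)e^{2\pi ik\cdot u}$.

We observe only $X=(X_1,\dots,X_n)$, whose entries are independent with density $f$, given $W$. The likelihood is
$$p_\theta(x_1,\dots,x_n)=E_\theta\prod_{i=1}^nf(x_i).$$
Unless we say otherwise, probabilities refer to the joint law of $W$ and $X$. Signal and sampling noise balance at the frequency
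$$K=(ne^a)^{1/\alpha},\qquad\text{since}\qquad n\lambda_\theta(k)=(K/\langle k\rangle)^\alpha .$$

The closest results concern fractional Brownian motion. Under additive noise, the optimal rate $n^{-1/(4H+2)}$ for its Hurst index $H$ goes back to [GH], and Gaussian efficiency theory is developed in [ST]. The non-diagonal normalisation used below comes from [BF]. For rough volatility, where the process is observed nonlinearly, [CHLRS] obtains the optimal rate by iterated bias corrections. We know of no efficiency result for the smoothness of a sampled density.

Small values of $s$ are the main difficulty. Already for $d=1$, the equivalence of density estimation and Gaussian white noise [N] fails for smoothness at most $1/2$ [BZ]. Moreover, linearising the exponential in (1.1) neglects terms of relative size $K^{-2s}$. For $s<d/4$ these exceed the required accuracy $K^{-d/2}$. Our proofs avoid such an expansion.

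For the likelihood we use the missing information principle [Lo], the Brascamp–Lieb inequality [BL], and integration by parts in the manner of Stein's method (compare [Ch]). For the estimator we use the pair correlation $e^{c_\theta}$ of a log-Gaussian Cox process [MSW], and Le Cam's method of fitting a quadratic to the log-likelihood [LY].

## 2. Main results

The proofs are collected in Section 5. Put $\Lambda_\theta(L)=\sum_{k\in B_L}\lambda_\theta(k)$, which is of order $L^{-2s}$.

**Proposition 2.1.** *In the model (1.1), $\|Q_Lf\|_2^2/\Lambda_\theta(L)\to\|f\|_2^2$ a.s. In particular, $s^*(f)=s$ a.s.*

Let $A_d$ be the area of the unit sphere in $\mathbb R^d$, with $A_1=2$. Define
$$\Gamma_K=K^{-d/2}\begin{pmatrix}1&2\log K\\0&1\end{pmatrix},\qquad \varphi^0(\omega)=\begin{pmatrix}1\\-2\log|\omega|\end{pmatrix}.$$
For an $\mathbb R^2$-valued function $\varphi$ put
$$I_\varphi(f)=\frac12\int_{\mathbb T^d}\int_{\mathbb R^d}\Big(\frac{f(x)}{f(x)+|\omega|^\alpha}\Big)^2\varphi(\omega)\varphi(\omega)^T\,d\omega\,dx,$$
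and write $I=I_{\varphi^0}(f)$. This random matrix is positive definite. Throughout, $\Rightarrow$ denotes convergence in law, and $Z=(Z_1,Z_2)$ is standard normal and independent of $W$.

**Theorem 2.2.** *Let $d\ge1$ and $\theta\in\mathbb R\times(0,\infty)$. In the model (1.1) there are statistics $\Delta_n$, depending on $\theta$, such that for every bounded sequence $t_n\in\mathbb R^2$,*
$$\log\frac{p_{\theta+\Gamma_Kt_n}}{p_\theta}(X)=t_n^T\Delta_n-\frac12t_n^TIt_n+o_P(1), \tag{2.1}$$
*and $(\Delta_n,W)\Rightarrow(I^{1/2}Z,W)$ in $\mathbb R^2\times C(\mathbb T^d)$.*

When $a$ is unknown, the information about $s$ is $J=1/(I^{-1})_{22}$. To compute it, set
$$\Phi_f(r)=\int_{\mathbb T^d}\int_0^\infty\frac{(f(x)y)^r}{(1+y)^2}\,\frac{dy}y\,dx=\frac{\pi(1-r)}{\sin\pi r}\int f^r,\qquad0<r<1.$$
The substitution $|\omega|^\alpha=f(x)y$ gives
$$I_{11}=\frac{A_d}{2\alpha}\Phi_f(d/\alpha),\qquad J=\frac{2A_d}{\alpha^3}\,\Phi_f(d/\alpha)\,(\log\Phi_f)''(d/\alpha). \tag{2.2}$$

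**Corollary 2.3.** *Let $\ell\ge0$ be bounded, continuous, even and nondecreasing on $[0,\infty)$. In the model (1.1), all estimators $T_n=T_n(X)$ satisfy*
$$\lim_{b\to\infty}\liminf_{n\to\infty}\sup_{|t|\le b}E_{\theta+\Gamma_Kt}\,\ell\big(K^{d/2}(T_n-s^*(f))\big)\ge E_\theta\,\ell(J^{-1/2}Z_1). \tag{2.3}$$

To construct estimators, fix a compact rectangle $\Theta\subset\mathbb R\times(0,\infty)$. For finite $A\subset\mathbb Z^d$ put
$$U(A)=\frac1{n(n-1)}\sum_{i\ne j}\sum_{k\in A}e^{2\pi\mathrm i k\cdot(X_i-X_j)}.$$
Given $f$, the statistic $U(B_L)$ is unbiased for $\|Q_Lf\|_2^2$. It is the trigonometric counterpart of the squared distance used in [MJ]. We reweight its terms by the inverse pair correlation:
$$\Psi_L(\vartheta)=\frac1{n(n-1)}\sum_{i\ne j}e^{c_\vartheta(0)-c_\vartheta(X_i-X_j)}\sum_{k\in B_L}e^{2\pi\mathrm i k\cdot(X_i-X_j)}.$$
Let $\hat L$ be the smallest dyadic $L\ge\log n$ with $U(B_L)\le L^d/n$, or $1$ if there is none. Let $\tilde\theta_n=(\tilde a_n,\tilde s_n)$ be a measurable minimiser of $|\Psi_{\hat L}|+|\Psi_{2\hat L}|$ on $\Theta$.

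**Theorem 2.4.** *In the model (1.1) with $\theta\in\Theta$,*
$$\log(\hat L/K)=O_P(1),\qquad\Gamma_K^{-1}(\tilde\theta_n-\theta)=O_P(1).$$
*Moreover, for almost every realisation $f$, under sampling from this fixed density,*
$$\tilde s_n-s^*(f)=O_P\big(n^{-d/(4s+2d)}\log n\big).$$

One further step gives the optimal constant. Let $\bar\theta_n=\Gamma_{\hat L}\lfloor\Gamma_{\hat L}^{-1}\tilde\theta_n\rfloor$, rounding each coordinate. Let $\mathcal Q_n$ be the quadratic polynomial that interpolates $\vartheta\mapsto\log p_\vartheta(X)$ at the six points
$$\bar\theta_n+\Gamma_{\hat L}(i,j)^T,\qquad i,j\in\{0,1,2\},\quad i+j\le2.$$
Let $\hat\theta_n=(\hat a_n,\hat s_n)$ maximise $\mathcal Q_n$, and put $\hat v_n=((-\nabla^2\mathcal Q_n)^{-1})_{22}$. If $\mathcal Q_n$ is undefined or not strictly concave, take $\hat\theta_n=\tilde\theta_n$ and $\hat v_n=1$.

**Theorem 2.5.** *In the model (1.1) with $\theta$ interior to $\Theta$,*
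$$K^{d/2}(\hat s_n-s^*(f))\Rightarrow J^{-1/2}Z_1,\qquad \frac{\hat s_n-s^*(f)}{\sqrt{\hat v_n}}\Rightarrow Z_1, \tag{2.4}$$
*each jointly with $W$, and $K^d\hat v_n\to1/J$ in probability. The estimator $\hat s_n$ gives equality in (2.3).*

Thus $\hat s_n\pm z\sqrt{\hat v_n}$ covers $s^*(f)$ with probability tending to $P(|Z_1|\le z)$.

## 3. Extensions

The same estimator works when the model is not exact.

**Corollary 3.1.** *Let $\theta$ be interior to $\Theta$. Then (2.4) remains true whenever the law of $W$ is absolutely continuous with respect to its law in (1.1).*

By the Cameron–Martin theorem, this covers densities proportional to $f_0e^W$, where $f_0$ is any unknown density with $\log f_0\in H^{s+d/2}$. By Kakutani's theorem, it covers positive even spectra $\lambda_\theta(k)(1+\epsilon_k)$, $k\neq0$, with $\sum\epsilon_k^2<\infty$. For $d\le3$ these include the Matérn spectra $e^a(\kappa^2+|k|^2)^{-\alpha/2}$ with unknown $\kappa$.

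Knowledge of the amplitude improves the rate by a logarithm.

**Corollary 3.2.** *In the setting of Theorem 2.5, suppose that $a$ is known, and let $\check s_n$ maximise $\mathcal Q_n(a,\cdot)$. Then*
$$2K^{d/2}\log K\,(\check s_n-s^*(f))\Rightarrow I_{11}^{-1/2}Z_1,$$
*and $\check s_n$ is locally asymptotically minimax in this one-parameter model for the losses of Corollary 2.3.*

## 4. An example

Let $d=1$, and let $f$ be proportional to the exponential of $\tau>0$ times a standard Brownian bridge. The spectrum is $\tau^2/(2\pi k)^2$. Hence Corollary 3.1 applies with $s=1/2$ and $e^a=\tau^2/(4\pi^2)$, provided this parameter is interior to $\Theta$.

Let $V_f$ be the variance of $\log f$ under the density proportional to $\sqrt f$. Formula (2.2) gives $J=\frac\pi4(\pi^2-4+V_f)\int\sqrt f$. Therefore
$$n^{1/4}\Big(\hat s_n-\frac12\Big)\Rightarrow\Big(\frac8{\tau(\pi^2-4+V_f)\int\sqrt f}\Big)^{1/2}Z_1.$$
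The term $V_f$ appears because the frequency at which noise overtakes the signal varies with $f(x)$. This variation helps to separate smoothness from amplitude.

## 5. Proofs

We write $\theta=(a,s)$ for the true parameter and $\vartheta=(a',s')$ for a running one. The letter $C$ denotes constants independent of $n$ and $L$.

### 5.1. Proof of Proposition 2.1

We may assume $\theta\in\Theta$. Choose a compact neighbourhood $\Theta'$ of $\Theta$ in $\mathbb C^2$ on which $\sigma=\operatorname{Re}s'$ is positive, and put $\gamma=\min(1/2,\min_{\Theta'}\sigma)$. Let $q_\vartheta(k)$ be the Fourier coefficients of $e^{c_\vartheta(0)-c_\vartheta}$. Their sum is $1$.

**Lemma 5.1.** *Uniformly on $\Theta'$, the Fourier coefficients of $e^{c_\vartheta}$ and $e^{2c_\vartheta}$ are $O(\langle k\rangle^{-d-2\sigma})$, and*
$$q_\vartheta(k)=-\lambda_\vartheta(k)+O(\langle k\rangle^{-d-2\sigma-\gamma}).$$

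*Proof.* We use a Banach algebra argument as in [CNW]. Consider sequences of the form
$$u(k)=b_u\langle k\rangle^{-d-2s'}+u_1(k)\langle k\rangle^{-d-2\sigma-\gamma},\qquad\|u\|=|b_u|+\sup|u_1|<\infty.$$
They satisfy $\sum_l\langle l\rangle^\gamma|u(l)|\le C\|u\|$.

For $k\ne0$, split $\sum_lu(k-l)v(l)$ into the ranges $|l|\le|k|/3$, $|k-l|\le|k|/3$ and the rest. In the first range,
$$\langle k-l\rangle^{-d-2s'}=\langle k\rangle^{-d-2s'}\big(1+O((|l|/\langle k\rangle)^\gamma)\big). \tag{5.1}$$
The second range is symmetric. The rest contributes at most $C\|u\|\langle k\rangle^{-d-2\sigma}\sum_{|l|>|k|/3}|v(l)|$. Hence
$$\|u*v\|\le C\|u\|\|v\|,\qquad b_{u*v}=b_u\sum v+b_v\sum u.$$
The series $\sum_jz^j\lambda_\vartheta^{*j}/j!$ therefore converges in this norm, and its leading coefficient is $ze^{a'}e^{zc_\vartheta(0)}$. Take $z=1,2,-1$. ∎

Put $\psi_L(\vartheta)=E[\Psi_L(\vartheta)\mid W]$.

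**Lemma 5.2.** *We have*
$$E[\nu^4\psi_L(\theta)^2]\le CL^{-4s-d}. \tag{5.2}$$
*Almost surely, uniformly in $\vartheta\in\Theta'$ and dyadic $L$,*
$$\psi_L(\vartheta)=\|Q_Lf\|_2^2-\|f\|_2^2\Lambda_\vartheta(L)+O\big(L^{-\gamma/2}(L^{-2s}+L^{-2\sigma})\big). \tag{5.3}$$

*Proof.* Write $c=c_\theta$, $\lambda=\lambda_\theta$ and $\kappa(u)=\sum_{k\in B_L}e^{2\pi ik\cdot u}$. The formula for Gaussian exponential moments shows that the left side of (5.2) is $e^{4c(0)}$ times
$$\int\kappa(x-y)\kappa(x'-y')\,e^{c(x-x')+c(x-y')+c(y-x')+c(y-y')}\,dx\,dy\,dx'\,dy'.$$
Expanding the exponential, we find that this integral equals
$$\sum_{j\ge0}\frac1{j!}\sum_{k_1+\dots+k_j=0}\lambda(k_1)\cdots\lambda(k_j)\,N(k_1,\dots,k_j)^2,$$
where $N$ counts the subsets $A\subset\{1,\dots,j\}$ with $\sum_{i\in A}k_i\in B_L$. Since $N^2\le2^jN$, it is at most
$$\sum_j\frac{2^j}{j!}\sum_{i=0}^j\binom ji\sum_{k\in B_L}\lambda^{*i}(k)\lambda^{*(j-i)}(k)=\sum_{k\in B_L}\widehat{e^{2c}}(k)^2.$$
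Lemma 5.1 now gives (5.2).

Next, $\psi_L(\vartheta)=\sum_k|\hat f(k)|^2(1_{B_L}*q_\vartheta)(k)$. Put
$$y_L(k)=\sum_l\langle l\rangle^{-d-2\gamma}|1_{B_L}(k-l)-1_{B_L}(k)|.$$
For $|k|\le L/2$ use Lemma 5.1 and (5.1). For $|k|>L/2$ use $\sum q_\vartheta=1$ and $|\Lambda_\vartheta(L)|\le CL^{-2\sigma}$. Together these give
$$|(1_{B_L}*q_\vartheta)(k)-1_{B_L}(k)+\Lambda_\vartheta(L)|\le CL^{-2\sigma-\gamma}\langle k\rangle^\gamma+Cy_L(k)1_{\{|k|>L/2\}}.$$
The symmetric difference of $B_L$ and $B_L+l$ has at most $CL^d\min(1,|l|/L)$ points, so $\sum_ky_L(k)\le CL^{d-\gamma}$. Also,
$$E[\nu^2|\hat f(k)|^2]=e^{c(0)}\widehat{e^c}(k)\le C\langle k\rangle^{-\alpha}.$$
Consequently both
$$\sum_k\langle k\rangle^\gamma|\hat f(k)|^2\qquad\text{and}\qquad\sum_LL^{2s+\gamma/2}\sum_{|k|>L/2}y_L(k)|\hat f(k)|^2$$
are finite a.s. This proves (5.3). ∎

Since $\sum_L(\log2L)^{-2}<\infty$ over dyadic $L$, (5.2) implies
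$$\psi_L(\theta)=O(L^{-2s-d/2}\log2L)\quad\text{a.s.} \tag{5.4}$$
Taking $\vartheta=\theta$ in (5.3), we obtain
$$\|Q_Lf\|_2^2=\|f\|_2^2\Lambda_\theta(L)+O(L^{-2s-\gamma/2})\quad\text{a.s.} \tag{5.5}$$
The proposition follows. ∎

### 5.2. Proof of Theorem 2.4

Fix a realisation of $W$ satisfying (5.3)–(5.5). Until the last paragraph, probabilities are conditional on $W$, and constants may depend on it. Hoeffding's variance formula gives
$$\operatorname{Var}U(A)\le4\|f\|_\infty\Big(\frac1n\sum_{k\in A}|\hat f(k)|^2+\frac{|A|}{n^2}\Big). \tag{5.6}$$

For fixed $b$ and $\log n\le L\le bK$, the variance of $U(B_L)/\|Q_Lf\|_2^2$ is thus $O(L^{-d})$. By a union bound, with probability tending to one all these ratios lie in $[1/2,2]$. Together with (5.5), this gives $\log(\hat L/K)=O_P(1)$. It therefore suffices to treat a deterministic dyadic sequence $L\asymp K$ in place of $\hat L$.

We have $\Psi_L(\vartheta)=\sum_lq_\vartheta(l)U(B_L+l)$, and we bound its terms in two ranges.

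- If $|l|\le L/2$, then (5.5) and (5.6) bound the standard deviation of $U(B_L+l)$ by $CL^{-2s-d/2}$. Here $|q_\vartheta(l)|\le C\langle l\rangle^{-d-2\gamma}$.
- If $|l|>L/2$, the standard deviation is at most $CL^{-d/2}$. Here $|q_\vartheta(l)|\le CL^{-2\sigma}L^{2\gamma}|l|^{-d-2\gamma}$.

Summing, we get
$$\sup_{\vartheta\in\Theta'}\frac{|\Psi_L(\vartheta)-\psi_L(\vartheta)|}{L^{-2s}+L^{-2\sigma}}=O_P(L^{-d/2}). \tag{5.7}$$
By (5.3) and (5.5), it follows that
$$\Psi_L(\vartheta)=\|f\|_2^2(\Lambda_\theta(L)-\Lambda_\vartheta(L))+r_L(\vartheta), \tag{5.8}$$
where $r_L$ is holomorphic and $|r_L(\vartheta)|\le O_P(L^{-\gamma/2})(L^{-2s}+L^{-2\sigma})$ uniformly on $\Theta'$. The same holds for $2L$.

The criterion $|\Psi_L|+|\Psi_{2L}|$ at $\tilde\theta_n$ is at most its value at $\theta$, which is $o_P(L^{-2s})$. Since $\Lambda_\vartheta(L)\asymp L^{-2s'}$ uniformly on $\Theta$, (5.8) shows that
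$$z_n:=\Big(\frac{\Lambda_{\tilde\theta_n}(L)}{\Lambda_\theta(L)}-1,\ \frac{\Lambda_{\tilde\theta_n}(2L)}{\Lambda_\theta(2L)}-1\Big)=o_P(1).$$
In particular, $|\tilde s_n-s|\le C/\log L$ with probability tending to one.

Put $u=L^{-d/2}\Gamma_L^{-1}(\tilde\theta_n-\theta)$, so that
$$\lambda_{\tilde\theta_n}(k)=\lambda_\theta(k)\exp\{u_1-2u_2\log(\langle k\rangle/L)\}.$$
Then $u_2=o_P(1)$, and hence $u_1=o_P(1)$. As a function of $u$, the vector $z_n$ has uniformly bounded second derivatives near $0$. Its derivative at $0$ converges to an invertible matrix, with rows $(1,b)$ and $(1,b-2\log2)$ for some $b$. Thus $|u|\le C|z_n|$ with probability tending to one.

Apply Cauchy's estimate on polydiscs of radius $1/\log L$ centred on the segment $[\theta,\tilde\theta_n]$. As $|\tilde\theta_n-\theta|\le C|u|\log L$, it gives
$$|r_L(\tilde\theta_n)-r_L(\theta)|\le O_P(L^{-2s-\gamma/2}\log^2L)\,|u|,$$
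and likewise for $2L$. Now use $r_L(\theta)=\Psi_L(\theta)$, the minimising property, (5.7) and (5.8). With probability tending to one,
$$|u|\le O_P(L^{-d/2})+CL^{2s}\big(|\psi_L(\theta)|+|\psi_{2L}(\theta)|\big).$$

For fixed $f$, the assertion follows from (5.4). Under the joint law, (5.2) gives $u=O_P(L^{-d/2})$, because conditional tightness for almost every $W$ implies tightness. Finally, $\Gamma_K^{-1}\Gamma_L$ is bounded. ∎

### 5.3. Proof of Theorem 2.2

Write $m=K^d$ and $\lambda_k=\lambda_\theta(k)$. For any even spectrum $\lambda'$, let $p_{\lambda'}$ be the corresponding density of $X$.

All spectra below are bounded by a fixed multiple of $\langle k\rangle^{-d-s}$. Each corresponding field is an independent summand of one continuous Gaussian field. By Fernique's theorem and Jensen's inequality, their supremum norms therefore have uniformly bounded exponential moments of every order.

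**Lemma 5.3.** *For two such spectra, positive on $0<|k|\le K$,*
$$\|p_{\lambda'}-p_{\lambda''}\|_1^2\le C\sum_{0<|k|\le K}\log^2\frac{\lambda'_k}{\lambda''_k}+Cn\sum_{|k|>K}\Big(\sqrt{\lambda'_k}-\sqrt{\lambda''_k}\Big)^2.$$
*If they agree for $|k|\le K$, the bound also holds for the joint laws of $(\xi_k)$ and $X$.*

*Proof.* Change the low frequencies first. The Hellinger affinity of $N(0,1)$ and $N(0,e^\delta)$ is $\cosh(\delta/2)^{-1/2}\ge e^{-\delta^2/16}$. This gives the first term.

For the high frequencies, build both fields $W',W''$ from the same $\xi_k$. Let $M$ be the larger of their supremum norms. By Taylor's formula for $w\mapsto\log\int e^w$, the Kullback divergence between the two normalised densities is at most $\frac12e^{2M}\|W'-W''\|_2^2$. Apply Pinsker's inequality to the $n$-fold products, and then the Cauchy–Schwarz inequality. ∎

The main step concerns perturbations of the frequencies comparable to $K$.

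**Proposition 5.4.** *Let $\varphi:\mathbb R^d\to\mathbb R^2$ be even and continuous, with compact support not containing $0$. For $t\in\mathbb R^2$ put*
$$\delta_k=m^{-1/2}\,t^T\varphi(k/K),\qquad\lambda^t_k=\lambda_k/(1-\delta_k).$$
*There are statistics $\Delta^\varphi_n$ with $(\Delta_n^\varphi,W)\Rightarrow(I_\varphi(f)^{1/2}Z,W)$ such that, for each $t$,*
$$\log\frac{p_{\lambda^t}}{p_\lambda}(X)=t^T\Delta_n^\varphi-\frac12t^TI_\varphi(f)t+o_P(1). \tag{5.9}$$

*Proof.* **Step 1: reduction to finite dimension.** Let $\xi=(\xi_k)_{0<|k|\le n^{1/s}}$. For a vector $y$ with the same indices, put
$$W_y=\sum\sqrt{\lambda_k}\,y_ke_k,\qquad f_y=e^{W_y}\Big/\int e^{W_y}.$$
By Lemma 5.3, sampling from $f_\xi$ instead of $f$ changes the joint law of $(W,X)$ by $o(1)$ in total variation. The same is true under $\lambda^t$, so the likelihood ratio changes by $o_P(1)$. We therefore sample from $f_\xi$ for the rest of this proof.

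Write $E_X$ and $\operatorname{Var}_X$ for conditional moments given $X$. Put
$$\mu=E_X\xi,\qquad\eta=\xi-\mu,\qquad\varepsilon=2\|W_\eta\|_\infty.$$
In the original model, $W=\log f-\int\log f$ is a measurable function of the infinite sample. Hence it can be approximated in $L^1$, for the supremum norm, by a bounded function $w$ of finitely many observations. This approximation persists under the change of law. Since $E\|W_\eta\|_\infty\le2E\|W_\xi-w\|_\infty$, we obtain $E\varepsilon\to0$.

Jensen's inequality bounds all exponential moments of $\|W_\mu\|_\infty$ and of $\varepsilon$. Thus
$$E(e^\varepsilon-1)^j\to0\quad\text{for every }j\ge1,\qquad\|W_\mu-W\|_\infty=o_P(1). \tag{5.10}$$

Let $D=\operatorname{diag}(\delta_k)$ and $S=\frac12\sum\delta_k(\xi_k^2-1)$. Then $\|D\|=O(m^{-1/2})$, $\operatorname{tr}D^2=O(1)$ and $Ee^{2S}=O(1)$. Moreover,
$$\frac{p_{\lambda^t}}{p_\lambda}(X)=\frac{E_Xe^S}{Ee^S},\qquad\log Ee^S=\frac14\operatorname{tr}D^2+o(1). \tag{5.11}$$
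Define $\Delta_n^\varphi$ by $t^T\Delta_n^\varphi=E_XS$. It is bounded in $L^2$.

**Step 2: a trace limit of Szegő type.** For positive continuous $g$, define symmetric matrices by
$$y^TG(g)y=n\min_{b\in\mathbb R}\int(W_y-b)^2g,\qquad R(g)=(\mathrm{Id}+G(g))^{-1}.$$
If $\|\log(g'/g)\|_\infty\le\epsilon$, then
$$e^{-\epsilon}G(g)\le G(g')\le e^\epsilon G(g),\qquad\|R(g')-R(g)\|\le e^\epsilon-1. \tag{5.12}$$
We claim that, for fixed $g$,
$$\tfrac12\operatorname{tr}\big[(D(\mathrm{Id}-R(g)))^2\big]\to t^TI_\varphi(g)t. \tag{5.13}$$

By (5.12), we may assume that $g$ is a trigonometric polynomial. Pass to the basis $\chi_k=e^{2\pi ik\cdot x}$, in which $D$ is still diagonal. The entries of $G(g)$ are
$$n\sqrt{\lambda_l\lambda_k}\,\big(\hat g(l-k)-\hat g(l)\hat g(-k)/\hat g(0)\big).$$
For $k/K\in\operatorname{supp}\varphi$, the numbers $b_k=n\lambda_k$ stay in a compact subset of $(0,\infty)$. Also $b_l/b_k\to1$ uniformly when $l-k$ is bounded. Hence, for each trigonometric polynomial $h$, uniformly in these $k$,
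$$\|(\mathrm{Id}+G(g))(h\chi_k)-(1+b_kg)h\chi_k\|_2\to0.$$
The functions $1/(1+b_kg)$ form a relatively compact family in $L^2$, and $\|R(g)\|\le1$. Approximating these functions by trigonometric polynomials gives
$$\Big\|(\mathrm{Id}-R(g))\chi_k-\frac{b_kg}{1+b_kg}\chi_k\Big\|_2\to0$$
uniformly. By the same compactness and the uniform continuity of $\varphi$,
$$\sum_{k,l}\delta_k\delta_l\,|(\mathrm{Id}-R(g))_{lk}|^2=\sum_k\delta_k^2\int\Big(\frac{b_kg}{1+b_kg}\Big)^2+o(1).$$
The right side is a Riemann sum, and (5.13) follows.

**Step 3: the posterior law.** Given $X$, the vector $\xi$ has density proportional to $e^{-V}$, where
$$V(y)=\tfrac12|y|^2-\sum_iW_y(X_i)+n\log\int e^{W_y},\qquad\nabla^2V(y)=\mathrm{Id}+G(f_y).$$
Put $G=G(f_\mu)$ and $R=R(f_\mu)$. The Brascamp–Lieb inequality [BL, Theorem 4.1] states, for a strictly convex potential and smooth $F$, that
$$\operatorname{Var}_XF\le E_X[\nabla F^T(\nabla^2V)^{-1}\nabla F].$$
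By (5.12), therefore,
$$\operatorname{Var}_XF\le E_X\big[e^\varepsilon|R^{1/2}\nabla F|^2\big]. \tag{5.14}$$
Let $\Sigma=E_X\eta\eta^T$ and $\beta=E_Xe^\varepsilon$. Combining (5.14) with the Cramér–Rao inequality $\Sigma\ge(E_X\nabla^2V)^{-1}$ gives
$$\beta^{-1}R\le\Sigma\le\beta R. \tag{5.15}$$

Consider $F=\eta^TG\eta$. As $G\le\|f_\mu\|_\infty\operatorname{diag}(n\lambda_k)$ and $\|f_\mu\|_\infty\ge1$,
$$E_XF\le\beta\operatorname{tr}(\mathrm{Id}-R)\le\beta\|f_\mu\|_\infty\sum_k\min(1,n\lambda_k)\le C\beta\|f_\mu\|_\infty m.$$
Also $\operatorname{Var}_XF\le4E_X[e^\varepsilon F]$, by (5.14) and $GRG\le G$. Hence $EF^2\le Cm^2+C(EF^2)^{1/2}$, and so $EF^2=O(m^2)$.

Introduce the coordinates $\zeta=R^{-1/2}\eta$, and write $\nabla_\zeta V=\zeta+r$. We claim that
$$\|\nabla_\zeta r\|\le e^\varepsilon-1,\qquad E|r|^3=o(m^{3/2}). \tag{5.16}$$
The first bound follows from (5.12). For the second, note that $E_X\nabla_\zeta V=E_X\zeta=0$. Thus $r=r_0-E_Xr_0$, where
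$$r_0=R^{1/2}\int_0^1\big(G(f_{\mu+u\eta})-G\big)\eta\,du.$$
By (5.12) and $R^{1/2}GR^{1/2}\le\mathrm{Id}$, we have $|r_0|\le(e^\varepsilon-1)F^{1/2}$. Hölder's inequality and (5.10) now prove (5.16).

**Step 4: the conditional Laplace transform of $S$.** Put
$$h=\tfrac12R^{1/2}D(\xi+\mu),\qquad B=\nabla_\zeta h=\tfrac12R^{1/2}DR^{1/2}.$$
All moments of $|h|$ are bounded, and $\|B\|=O(m^{-1/2})$. The difference $S-h\cdot\zeta$ depends only on $X$, and $E_X[h\cdot\nabla_\zeta V]=\operatorname{tr}B$. Hence
$$\bar S:=S-E_XS=(h\cdot\nabla_\zeta V-\operatorname{tr}B)-(h\cdot r-E_X[h\cdot r]). \tag{5.17}$$
By (5.10), (5.14), (5.16) and Hölder's inequality,
$$E\operatorname{Var}_X(h\cdot r)\le E\big[e^\varepsilon|Br+(\nabla_\zeta r)h|^2\big]\to0. \tag{5.18}$$
Only the conditional variance of $h\cdot r$ needs to be small. Its conditional mean is absorbed in $\Delta_n^\varphi$, and this is why no lower bound on $s$ is required.

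Let $A=DRD$, and put
$$T=h\cdot\nabla_\zeta S=\tfrac12(\xi+\mu)^TA\xi,\qquad v_n=E_XT=\mu^TA\mu+\tfrac12\operatorname{tr}(A\Sigma)\ge0.$$
Inequality (5.14) gives $E\operatorname{Var}_XT=O(1/m)$.

Let $M(u)=E_Xe^{u\bar S}$. For $0\le u\le1$, integration by parts gives
$$E_X\big[(h\cdot\nabla_\zeta V-\operatorname{tr}B)e^{u\bar S}\big]=uE_X[Te^{u\bar S}].$$
There are no boundary terms, because $V-uS$ is uniformly convex for large $n$. From (5.17) and the Cauchy–Schwarz inequality,
$$|M'(u)-uv_nM(u)|\le\Big(\sqrt{\operatorname{Var}_XT}+\sqrt{\operatorname{Var}_X(h\cdot r)}\Big)\sqrt{1+M(2)}.$$
Here $M(2)=e^{-2E_XS}E_Xe^{2S}=O_P(1)$, so the right side is $o_P(1)$. Integrating the derivative of $e^{-v_nu^2/2}M(u)$ over $[0,1]$, we obtain
$$\log E_Xe^S=E_XS+\tfrac12v_n+o_P(1). \tag{5.19}$$

**Step 5: identification of $v_n$.** We have $v_n=E_X[\xi^TA\xi]-\frac12\operatorname{tr}(A\Sigma)$. Since $A\ge0$, (5.15) gives $\operatorname{tr}(A\Sigma)=\operatorname{tr}(AR)+o_P(1)$.

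For deterministic $g$, the centred variable
$$\xi^TDR(g)D\xi-\operatorname{tr}(DR(g)D)$$
has variance $O(1/m)$. Replacing $g$ by $g'$ changes it by at most $(|D\xi|^2+\operatorname{tr}D^2)\|R(g)-R(g')\|$. The functions $\log f_\mu$ are tight in $C(\mathbb T^d)$ by (5.10). A finite net and (5.12) therefore show that $\xi^TA\xi-\operatorname{tr}A\to0$ in probability. This variable is bounded in $L^2$, so it also tends to zero in $L^1$. Consequently,
$$v_n=\operatorname{tr}(DRD)-\tfrac12\operatorname{tr}(DRDR)+o_P(1).$$
By (5.10), (5.12) and (5.13),
$$\tfrac12\operatorname{tr}D^2-v_n=\tfrac12\operatorname{tr}\big[(D(\mathrm{Id}-R))^2\big]+o_P(1)=t^TI_\varphi(f)t+o_P(1).$$
Together with (5.11) and (5.19), this proves (5.9).

**Step 6: the limit law.** The variable $\mathcal L=e^S/Ee^S$ is bounded in $L^2$. It is independent of the part of $W$ with frequencies below $bK$, for some $b>0$, and this part converges to $W$. For bounded continuous $H:C(\mathbb T^d)\to\mathbb R$, (5.10) thus yields
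$$E[H(W)E_X\mathcal L]=E[H(W_\mu)\mathcal L]+o(1)\to EH(W).$$
Let $(\Delta,W)$ be any subsequential limit in law of $(\Delta_n^\varphi,W)$. By (5.9) and uniform integrability,
$$E[e^{t^T\Delta}\mid W]=\exp\{\tfrac12t^TI_\varphi(f)t\}\quad\text{a.s. for every }t.$$
Hence, given $W$, the vector $\Delta$ has law $N(0,I_\varphi(f))$. ∎

We can now finish the proof of the theorem. Passing from $\theta$ to $\theta+\Gamma_Kt$ adds
$$m^{-1/2}\big(t_1-2t_2\log(\langle k\rangle/K)\big)$$
to $\log\lambda_k$. For bounded $t$, large $n$ and $|k|>K$, the exponential of the absolute value of this increment is at most $C(\langle k\rangle/K)^s$. Lemma 5.3 and dominated convergence of Riemann sums therefore give
$$\limsup_n\|p_{\theta+\Gamma_Kt}-p_{\lambda^t}\|_1^2\le C\int\big(t^T(\varphi^0-\varphi)\big)^2\min(1,|\omega|^{-\alpha})\,d\omega. \tag{5.20}$$
In the same way, for bounded $t,t'$ and large $n$,
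$$\|p_{\theta+\Gamma_Kt}-p_{\theta+\Gamma_Kt'}\|_1\le C|t-t'|. \tag{5.21}$$

Let $\varphi^j$ be $\varphi^0$ multiplied by even continuous cutoffs, compactly supported in $\mathbb R^d\setminus\{0\}$ and increasing to $1$. Since $\alpha>d$, the right side of (5.20) tends to zero as $j\to\infty$. Also $I_{\varphi^j}(f)\to I$ a.s.

Take $\Delta_n=\Delta_n^{\varphi^{j(n)}}$, with $j(n)\to\infty$ sufficiently slowly. A diagonal argument gives the stated limit law, and (2.1) for every fixed rational $t$. Tightness of $\Delta_n$ and (5.21) extend (2.1) to all bounded sequences. ∎

### 5.4. Proof of Corollary 2.3

The matrix $I$ is a function of the infinite sample, so it is a limit in probability of statistics. Theorem 2.2 is therefore local asymptotic mixed normality in the usual sense.

The minimax theorem for such families ([J]; [LY, Chapter 6]) states that, for all estimators $\hat t_n$ and every bounded, continuous, symmetric, quasiconvex loss $w\ge0$,
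$$\lim_{b\to\infty}\liminf_n\sup_{|t|\le b}E_{\theta+\Gamma_Kt}\,w(\hat t_n-t)\ge Ew(I^{-1/2}Z).$$
Take $w(t)=\ell(t_2)$ and $\hat t_{n,2}=K^{d/2}(T_n-s)$. Under $\theta+\Gamma_Kt$, Proposition 2.1 gives $s^*(f)=s+K^{-d/2}t_2$, and (2.3) follows. ∎

### 5.5. Proof of Theorem 2.5

By Theorem 2.4, with probability arbitrarily close to one the pair $(\hat L,\bar\theta_n)$ lies in a deterministic set whose cardinality is bounded in $n$. On that set, the vector $\Gamma_K^{-1}(\bar\theta_n-\theta)$, the matrix $\Gamma_K^{-1}\Gamma_{\hat L}$ and its inverse are all bounded.

Hence (2.1) holds at all six random interpolation points, and the interpolation is uniformly stable. The polynomial $t\mapsto\mathcal Q_n(\theta+\Gamma_Kt)-\log p_\theta(X)$ thus has the coefficients of $t^T\Delta_n-\frac12t^TIt$, up to $o_P(1)$. It follows that
$$\Gamma_K^{-1}(\hat\theta_n-\theta)=I^{-1}\Delta_n+o_P(1),\qquad K^d\hat v_n=(I^{-1})_{22}+o_P(1).$$
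This proves (2.4).

Let $t_n\to t$. By Le Cam's third lemma, under $\theta+\Gamma_Kt_n$ the vector $\Gamma_K^{-1}(\hat\theta_n-\theta)-t_n$ converges in law to $I^{-1/2}Z$. The risk in (2.3) therefore converges to its right side, uniformly on bounded sets of $t$. ∎

### 5.6. Proofs of Corollaries 3.1 and 3.2

In Corollary 3.1, the new joint law has a density with respect to the old one which depends only on $W$ and not on $n$. Approximate this density in $L^1$ by bounded continuous functions of $W$, and use the joint convergence in Theorem 2.5.

For Corollary 3.2, take $t_n=(-u,\,u/(2\log K))^T$ in (2.1). This leaves $a$ unchanged and adds $u/(2K^{d/2}\log K)$ to $s$. The one-parameter family is thus locally asymptotically mixed normal, with central sequence $-\Delta_{n,1}$ and information $I_{11}$. By Section 5.5, the maximum of $\mathcal Q_n$ on this line is attained at $u=-\Delta_{n,1}/I_{11}+o_P(1)$. The limit law and the minimax property follow as in Sections 5.4 and 5.5. ∎
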